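# Round-Regret Tradeoffs for Collaborative Convex Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many rounds of communication $K$ agents need in order to learn a $d$-dimensional stochastic convex bandit as well as one agent who sees all the data. For fixed $d$ and large $K$, we show that $(d+1)\ln\ln K$ rounds are necessary and that $(2d+2)\ln\ln K+3$ rounds suffice, however long the time horizon is. More generally, we prove a regret lower bound for every number of rounds $R$, and match it up to logarithmic factors using $2R$ rounds. The algorithm works for all bounded continuous convex losses. With $\mathrm{poly}(d)$ extra rounds, its regret is polynomial in $d$.

## 1 Introduction

Agents that learn in parallel benefit from each other only when they stop to communicate. Karpov and Zhang (2024) studied how regret depends on the number of such stops in multi-armed bandits, and asked for the corresponding tradeoffs in other bandit problems. We answer this question for convex bandits, the basic model of optimization from noisy function values. Here the number of rounds must grow linearly with the dimension.

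We first define the problem and the two learning models, and then state the results.

**Regret Minimization in Convex Bandits.** The arms are the points of a known convex body $\mathcal X\subset\mathbb R^d$. An input is a continuous convex function $f:\mathcal X\to[0,1]$. Pulling $x$ returns an independent loss in $[0,1]$ with mean $f(x)$. Let $x^\star$ minimize $f$. The *gap* of $x$ is $\Delta(x)=f(x)-f(x^\star)$, and the regret is the sum of the gaps of all pulls. With $n$ sequential pulls, the optimal expected regret is $\sqrt n$ up to $\mathrm{poly}(d,\ln n)$ factors (Agarwal et al. 2011).

**The Collaborative Learning Model.** In the collaborative learning (CL) model of Tao, Zhang and Zhou (2019), each of $K$ agents pulls one arm in each of $T$ time steps. We write $n=KT$. Time is divided into $R$ rounds. Within a round, an agent may adapt to its own observations. At the end of a round, the agents share everything and choose the length of the next round. They also have shared randomness.

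Without communication the total regret is about $K\sqrt T$. The goal is to approach $\sqrt{KT}$.

**The Batched Learning Model.** One agent makes $n$ pulls in $R$ batches. The length and the arms of each batch are chosen when the batch starts.

**Our Results.** Throughout, let
$$\beta=\frac{d+1}{d+2},\qquad \gamma=\frac{2d+1}{2d+2}.$$
A tilde hides factors that depend only on $d$, and powers of $R$ and $\ln n$. We assume $T\ge K\ge3$ in the CL model and $n\ge 9$ in the batched model.

1. Every $R$-round algorithm has regret $\tilde\Omega\big(\sqrt{KT}\cdot K^{\beta^{R-1}/2}\big)$ (Theorem 1).
2. There is an $R$-round algorithm with regret $\tilde O\big(\sqrt{KT}\cdot K^{\gamma^{R-2}/2}\big)$ (Theorem 6). Since $\gamma^2\le\beta$, it matches the $R$-round lower bound when given $2R$ rounds. The round complexity of near-optimal regret is therefore $\Theta(d\log\log K)$ (Corollary 8).
3. Regret $\mathrm{poly}(d)\sqrt n\ln^5 n$ is achievable with $(2d+2)\ln\ln K+\mathrm{poly}(d)$ rounds, or with $(2d+2)\ln\ln n+\mathrm{poly}(d)$ batches (Theorem 7).
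4. We determine the exact exponent of the batched regret for $d=1$ and for piecewise linear losses (Theorem 11). We also determine it for collaborative identification of a near-optimal arm, for all convex losses (Theorem 12).

To our knowledge, no earlier algorithm achieves $\tilde O(\sqrt n)$ regret for general convex losses with $O_d(\log\log n)$ batches.

The main obstacle is that a convex function can be nearly flat on a set and very steep just outside it. A region known to contain the minimizer may then contain arms that are too costly to pull many times, while a region known to be cheap may miss the minimizer. We keep an infinite random list of arms in which the $k$-th arm has gap $O(k\epsilon)$, where $\epsilon$ is the current accuracy. Arms far down the list are tested coarsely and cheaply, many rounds before they are needed.

## 2 Related Work

**Work in the Collaborative Learning Model.** Hillel et al. (2013) and Tao, Zhang and Zhou (2019) studied best arm identification. Wang et al. (2020) bounded the amount of communication needed in multi-armed and linear bandits. Karpov and Zhang (2024) proved gap-dependent round-regret tradeoffs for multi-armed bandits. We use their device of projecting a collaborative algorithm onto one agent.

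**Work in the Batched Learning Model.** For finitely many arms, the optimal regret exponent is $1/(2-2^{1-R})$ (Perchet et al. 2016; Gao et al. 2019). For linear bandits, $O(\log\log n)$ batches suffice in every dimension (Ruan, Yang and Zhou 2021).

Feng, Huang and Wang (2022) and Liu, Shu and Wang (2024) use doubly logarithmic schedules for Lipschitz and for nondegenerate functions. Their $\sqrt n$ bounds require growth conditions that convex functions need not satisfy.

The closest work is Duchi, Ruan and Yun (2018), on the final error in batched stochastic convex optimization. They used nested families of convex functions to prove lower bounds governed by $(d/(d+2))^R$, and identified $d\log\log n$ as the relevant number of batches. Our hard inputs follow their nesting idea. The new parts of our lower bound are the treatment of locally adaptive agents and the exponent for regret. Their algorithms do not address regret and, as far as we know, do not cover arbitrary convex losses in every dimension.

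**Other Work in Bandits and Convex Optimization.** For sequential convex bandits, see Flaxman, Kalai and McMahan (2005), Agarwal et al. (2011) and, most recently, Bakhtiari et al. (2026). Dividing effort harmonically by rank is reminiscent of Successive Rejects (Audibert, Bubeck and Munos 2010). Appendix B combines barycentric spanners (Awerbuch and Kleinberg 2008) with optimization through membership queries (see Lee, Sidford and Vempala 2018).

## 3 The Lower Bound

**Theorem 1.** Let $\mathcal X=[-1,1]^d$. For every $R$-round algorithm there is a $1$-Lipschitz input on which the expected regret is
$$\Omega\left(\frac{\sqrt{KT}\cdot K^{\beta^{R-1}/2}}{12^d\,R^{5/2}\sqrt{\ln K}}\right).$$

The same proof covers the batched model.

**Corollary 2.** Let $\mathcal X=[-1,1]^d$. Every $R$-batch algorithm has expected regret $\Omega\big(n^{1/(2-\beta^{R-1})}/(12^dR^{5/2}\sqrt{\ln n})\big)$ on some input.

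### 3.1 The Setup

Fix an algorithm and let $\tau_r$ be the time at which round $r$ ends. It is determined by the first $r-1$ rounds, and $\tau_R=T$. Put $\Lambda=10^4R^2\ln K$.

A *schedule* consists of integers $t_1,\dots,t_R\in[1,T]$ and positive reals $v_1,\dots,v_{R+1}$ such that $v_1\le1/8$ and, for all $r\le R$,
$$128\le v_r/v_{r+1}\le K^{1/d},\tag{1}$$
$$\Lambda t_rv_r^2\le1,\tag{2}$$
$$4R\,32^d\Lambda\,Kt_rv_r^2\le(v_r/v_{r+1})^{d+2}.\tag{3}$$
One should think of $t_r$ as a deadline for round $r$, and of $v_r$ as the typical gap in that round. In this section $\|\cdot\|$ is the maximum norm.

### 3.2 The Hard Inputs

Define
$$s_r=4^{1-r}v_1,\qquad \rho_r=\frac{v_r}{s_r},\qquad q_r=\Big\lfloor \frac{v_r}{16v_{r+1}}\Big\rfloor,\qquad Q_r=q_r^d.$$
By (1), $q_r\ge8$ and $(v_r/(32v_{r+1}))^d\le Q_r\le K$.

We draw nested cubes at random. Let $c_1=0$ and $C_1=\mathcal X$. Given $c_r$, split $c_r+[-\rho_r/4,\rho_r/4]^d$ into $Q_r$ congruent cubic cells. Let $c_{r+1}$ be the center of a uniformly random cell, and let
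$$C_{r+1}=\{x:\|x-c_{r+1}\|<\rho_{r+1}\}.$$
This cube lies in the chosen cell, because $\rho_{r+1}\le\rho_r/(4q_r)$.

With $h_1=1/2$ and $h_{r+1}=h_r+v_r/2$, put
$$\phi_r(x)=h_r+s_r\|x-c_r\|,\qquad f_r=\max_{j\le r}\phi_j,\qquad f=f_{R+1}.$$
These functions are convex and $1$-Lipschitz. Losses are Bernoulli. Call $x$ *$r$-far* if $\|x-c_{r+1}\|\ge\rho_r/16$.

**Lemma 3.** For every $r\le R$:

(a) $f=f_r$ outside $C_r$, and $0\le f-f_r\le2v_r$ on $C_r$. Both functions take values in $[1/2,3/4]$.

(b) Every $r$-far arm has gap at least $v_r/128$.

(c) Given $c_1,\dots,c_r$, a fixed arm lies in $C_{r+1}$ with probability at most $1/Q_r$, and is $r$-far with probability at least $1/2$.

*Proof.* (a) If $\|x-c_j\|\ge\rho_j$, then
$$\phi_{j+1}(x)\le h_j+\frac{s_j\rho_j}{2}+\frac{s_j}{4}\Big(\|x-c_j\|+\frac{\rho_j}4\Big)\le\phi_j(x).$$
For $x\notin C_r$ this applies to every $j\ge r$, so $f(x)=f_r(x)$.

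For $x\in C_r$ and $j>r$, we have $h_j\le h_r+v_r$ and $\|x-c_j\|\le2\rho_r$. Hence $\phi_j(x)\le h_r+2v_r\le f_r(x)+2v_r$. Taking $r=1$ also gives $f\le 1/2+2v_1\le3/4$.

(b) For $j\le R$ we have $\phi_j(c_{R+1})\le h_j+v_j/4\le h_{R+1}$. Thus $\min f\le h_{R+1}\le h_{r+1}+v_{r+1}$. An $r$-far arm has $f(x)\ge\phi_{r+1}(x)\ge h_{r+1}+v_r/64$. Now use (1).

(c) The possible cubes $C_{r+1}$ are disjoint, which gives the first claim. The first coordinate of $c_{r+1}$ is uniform on $q_r$ values with spacing $\rho_r/(2q_r)$. At most $q_r/4+1\le q_r/2$ of them are within $\rho_r/16$ of a fixed number. ∎

### 3.3 Indistinguishable Inputs

Let $m_r=1/(\Lambda v_r^2)$, and let $\mathcal G_0$ be the sure event. For $r\ge1$ we partition $\mathcal G_{r-1}$ into three events:

- $\mathcal F_r$: $\tau_r\ge t_r$.
- $\mathcal G_r$: $\tau_r<t_r$, and at most $m_{r+1}$ pulls of the first $r$ rounds lie in $C_{r+1}$.
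- $\mathcal O_r$: $\tau_r<t_r$, and more than $m_{r+1}$ such pulls lie in $C_{r+1}$.

Fix $r$, an agent $k$ and a time $t\le t_r$. The *projection* is the following single-agent procedure, which is given $c_1,\dots,c_r$. It simulates all agents in the first $r-1$ rounds, and aborts if it is about to exceed $m_r$ pulls in $C_r$. If $t$ lies in round $r$, it then simulates agent $k$ alone until time $t$.

On $\mathcal G_{r-1}$ the projection does not abort. Its transcript, which includes the algorithm's random choices, determines whether $\mathcal G_{r-1}$ and $\mathcal F_r$ hold. On $\mathcal G_{r-1}\cap\{t\le\tau_r\}$, it also determines the arm $x_{k,t}$ pulled by agent $k$ at time $t$.

Let $P$ be the joint law of all the centers and this transcript when losses have mean $f$. Let $P_r$ be the joint law when losses have mean $f_r$. Under $P_r$, the transcript is independent of $c_{r+1}$ given $c_1,\dots,c_r$.

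**Lemma 4.** For every event $E$ we have $|P(E)-P_r(E)|\le1/(12R)$. If $P_r(E)\le1/Q_r$, then $P(E)\le2/Q_r$.

*Proof.* Let $Z=dP/dP_r$. By Lemma 3(a), only pulls in $C_r$ affect $Z$. Each such pull multiplies $Z$ by $1+\xi$, where $|\xi|\le8v_r$ and $\xi$ has conditional mean zero under $P_r$. For $p\ge1$, Hoeffding's lemma bounds the conditional mean of $(1+\xi)^p\le e^{p\xi}$ by $\exp(32p^2v_r^2)$.

By (2), there are at most $m_r+t_r\le2/(\Lambda v_r^2)$ such pulls. Therefore
$$\mathbb E_{P_r}Z^p\le\exp(64p^2/\Lambda).$$
With $p=2$, the total variation distance is at most $\frac12\sqrt{e^{256/\Lambda}-1}\le1/(12R)$. With $p=2\ln K$, Hölder's inequality and $Q_r\le K$ give
$$P(E)\le e^{64p/\Lambda}\,Q_r^{-1+1/p}\le2/Q_r.\qquad∎$$

### 3.4 The Lower Bound Proof

**Intuition.** The center $c_{r+1}$ can only be learned inside $C_r$. During round $r$, no single agent has enough data from $C_r$ to learn it. Hence many pulls have gap of order $v_r$, and only a fraction of about $1/Q_r$ of them land in $C_{r+1}$. A long round is costly, and a short round leaves $c_{r+2}$ hidden.

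**Lemma 5.** For every schedule there is an $r\le R$ such that, for all $k$ and all $t\le t_r$,
$$\Pr\big[\tau_r\ge t_r\text{ and }\Delta(x_{k,t})\ge v_r/128\big]\ge\frac1{8R}.$$
The probability includes the choice of the input.

*Proof.* Fix any $r$, $k$ and $t\le t_r$. By Lemma 3(c), the event $\mathcal G_{r-1}\cap\{t\le\tau_r,\ x_{k,t}\in C_{r+1}\}$ has $P_r$-probability at most $1/Q_r$. By Lemma 4, its true probability is at most $2/Q_r$. Summing over $k$ and $t$, and using Markov's inequality and (3), we get
$$\Pr[\mathcal O_r]\le\frac{2Kt_r}{Q_rm_{r+1}}\le2\cdot32^d\Lambda Kt_rv_r^2\Big(\frac{v_{r+1}}{v_r}\Big)^{d+2}\le\frac1{2R}.$$

Since $\tau_R=T\ge t_R$, the event $\mathcal G_R$ is empty. So the events $\mathcal F_r$ and $\mathcal O_r$ partition the probability space, and some $r$ has $\Pr[\mathcal F_r]\ge1/(2R)$. For this $r$, Lemmas 3(c) and 4 give
$$\Pr[\mathcal F_r,\ x_{k,t}\text{ is $r$-far}]\ge\frac12\Big(\frac1{2R}-\frac1{12R}\Big)-\frac1{12R}=\frac1{8R}.$$
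Lemma 3(b) completes the proof. ∎

*Proof of Theorem 1.* Let $y_r=K^{\beta^{r-1}}$. If $y_R<128^{d+2}$, the claimed bound is $O(\sqrt n)$. It then follows from the standard two-point argument with the inputs $1/2\pm x_1/(8\sqrt n)$.

Otherwise, put
$$A=8R\,32^d\Lambda,\qquad B=\sqrt{\frac{ny_R}{A}},\qquad v_r=\frac{y_r}{AB},\qquad t_r=\Big\lceil\frac{Ty_R}{y_r}\Big\rceil.$$
As $T\ge K$, we have $v_1\le A^{-1/2}$ and $Ty_R/y_r\ge1$. The latter gives $B\le Kt_rv_r\le2B$, and hence $Kt_rv_r^2\le2y_r/A$. Also $(v_r/v_{r+1})^{d+2}=y_r\le K$. Conditions (1)–(3) follow.

By Lemma 5, the regret averaged over the hard inputs is at least
$$Kt_r\cdot\frac{v_r}{128}\cdot\frac1{8R}\ge\frac{B}{1024R}.\qquad∎$$

*Proof of Corollary 2.* The arms of batch $r$ are determined by the earlier batches. The projection can therefore stop after batch $r-1$, and (2) is not needed. Use one agent with $T=n$, put $K=1$ in (3), and replace $K$ by $n$ in (1), in $\Lambda$ and in the proof of Lemma 4.

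Take $Y=n^{1/(2-\beta^{R-1})}$ and $y_r=Y^{\beta^{r-1}}$, so that $ny_R=Y^2$. The same definitions give $v_1=A^{-1/2}$ and $B=Y/\sqrt A$. The rest of the proof is unchanged. ∎

## 4 The Algorithm

The results of this section hold for every convex body $\mathcal X$.

**Theorem 6.** For every $R\ge2$ there is an $R$-round algorithm with expected regret at most
$$(2d)^{O(d)}R\ln^4n\cdot\sqrt{KT}\cdot K^{\gamma^{R-2}/2}.$$
There is also an $R$-batch algorithm with expected regret at most $(2d)^{O(d)}R\ln^4n\cdot n^{1/(2-\gamma^{R-1})}$.

**Theorem 7.** Expected regret $\mathrm{poly}(d)\sqrt n\ln^5n$ is achievable with $(2d+2)\ln\ln K+\mathrm{poly}(d)$ rounds. It is also achievable with $(2d+2)\ln\ln n+\mathrm{poly}(d)$ batches.

Theorems 1 and 6 give the round complexity to within a factor of two.

**Corollary 8.** Fix $d$ and $C\ge1$. For every $T\ge K$, regret $O_d(\sqrt n\ln^5n)$ is achievable with at most $(2d+2)\ln\ln K+3$ rounds. If $K$ is large enough and $T\le K^C$, then regret $C\sqrt n\ln^Cn$ on the cube requires more than $(d+1)\ln\ln K$ rounds.

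*Proof.* For $R=2+\lceil(2d+2)\ln\ln K\rceil$ we have $K^{\gamma^{R-2}}\le e$.

If $R\le(d+1)\ln\ln K$, then $\beta^{R-1}\ge(\ln K)^{c-1}$, where $c=1-(d+1)\ln(1/\beta)>0$. So $K^{\beta^{R-1}/2}\ge\exp((\ln K)^c/2)$, which exceeds every power of $\ln K$. ∎

We prove Theorem 6 below and Theorem 7 in Appendix B.

### 4.1 Ranked Elimination

We may assume $R\le n$. Put $\ell=\lceil3\ln(2dn)\rceil$ and $\kappa=4d^{3/2}$. To *estimate $x$ to accuracy $a$* is to average $\lceil\ell/a^2\rceil$ fresh pulls of $x$. Let $\mathcal E_1$ be the event that every completed estimate is within its accuracy. There are at most $n$ estimates, so Hoeffding's inequality gives $\Pr[\mathcal E_1]\ge1-1/n$.

For the analysis, define
$$L(\epsilon)=\{x:\Delta(x)\le\epsilon\},\qquad \bar L(\epsilon)=\mathcal X\cap\Big(x^\star+(\kappa+1)\big(L(6\epsilon)-L(6\epsilon)\big)\Big).$$

The agents share an infinite sequence $X=(X_1,X_2,\dots)$ of independent uniform points of $\mathcal X$, generated as needed. A *list* is a subsequence of $X$. It is *$\epsilon$-valid* if:

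- **(V1)** it contains every term of $X$ that lies in $L(\epsilon)$;
- **(V2)** all its terms lie in $\bar L(\epsilon)$;
- **(V3)** for every $k$, its $k$-th term has gap at most $6k\epsilon$.

The sequence $X$ itself is $1$-valid. For $1/n\le\epsilon'\le\epsilon\le1$, let
$$N(\epsilon,\epsilon')=\Big\lceil\ell\,\big(24\kappa(\kappa+1)\,\epsilon/\epsilon'\big)^d\Big\rceil.$$

> **Algorithm 1: RankedElimination$(S,\epsilon,\epsilon')$**, for $\epsilon'<1$
>
> 1. Cut the list $S$ into consecutive blocks of $N(\epsilon,\epsilon')$ terms.
> 2. In one batch, for every $b<1/\epsilon'$, estimate each term of block $b$ to accuracy $b\epsilon'$.
> 3. Let $g$ be the smallest estimate in block 1. For every $b<1/\epsilon'$, delete the terms of block $b$ whose estimates exceed $g+3b\epsilon'$.
> 4. Let $H$ be the convex hull of the remaining terms of block 1. Delete all terms of $S$ outside $H+\kappa(H-H)$.

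We need one property of the sequence $X$. By Lemma 13 in Appendix A, $L(\epsilon')$ has $2d$ subsets, called *targets*, with two properties:

- Every compact convex set $H$ that meets all the targets satisfies $L(\epsilon')\subseteq H+\kappa(H-H)$.
- Each target occupies at least an $\ell/N(\epsilon,\epsilon')$ fraction of the volume of $\bar L(\epsilon)$.

Cut the terms of $X$ that lie in $\bar L(\epsilon)$ into consecutive *windows* of $N(\epsilon,\epsilon')$ terms. Let $\mathcal E_2(\epsilon,\epsilon')$ be the event that each of the first $n$ windows meets every target. All the sets involved are deterministic, so this event fails with probability at most $2dne^{-\ell}\le1/(4n^2)$.

**Lemma 9.** Suppose that $S$ is $\epsilon$-valid and that $\mathcal E_1$ and $\mathcal E_2(\epsilon,\epsilon')$ hold. Then Algorithm 1 returns an $\epsilon'$-valid list. Its regret is at most
$$A_0\,\ell^4\,\frac{(\epsilon/\epsilon')^{2d+1}}{\epsilon'},\qquad\text{where }A_0=48(480d^3)^{2d}.$$

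*Proof.* Write $N=N(\epsilon,\epsilon')$. The terms of the first window that lie in $L(\epsilon')$ belong to $S$ by (V1). They are in block 1 by (V2). So block 1 meets every target, and
$$f(x^\star)-\epsilon'\le g\le f(x^\star)+2\epsilon'.$$

A term of $L(\epsilon')$ in a tested block $b$ has estimate at most $f(x^\star)+(b+1)\epsilon'\le g+3b\epsilon'$. It therefore survives line 3. Hence $H$ meets every target, and line 4 deletes no term of $L(\epsilon')$. This proves (V1).

A survivor of a tested block $b$ has gap at most $2\epsilon'+4b\epsilon'\le6b\epsilon'$. In particular $H\subseteq L(6\epsilon')$, which proves (V2).

For (V3), take a survivor from block $b$, and let $k$ be its new position. By (V2) for $S$, at least $(b-1)N$ terms of $X$ in $\bar L(\epsilon)$ precede it. So it comes after the first $b-1$ windows. Each of the first $n$ windows contains a term of $L(\epsilon')$, and that term is in the new list. Thus $k\ge\min\{b,n\}$. If $b<1/\epsilon'$, the gap is at most $6b\epsilon'\le6k\epsilon'$. Otherwise $k\epsilon'\ge1$, and the bound is trivial.

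Finally, by (V3) for $S$, each term of block $b$ has gap at most $6bN\epsilon$. The regret is therefore at most
$$\sum_{b<1/\epsilon'}N\cdot6bN\epsilon\cdot\frac{2\ell}{(b\epsilon')^2}\le\frac{12N^2\ell^2\epsilon}{\epsilon'^2}.$$
Substituting $N\le2\ell(480d^3\epsilon/\epsilon')^d$ gives the claim. ∎

### 4.2 Scheduling the Rounds

**Lemma 10.** Suppose that a $1$-valid state is available. Suppose that, for $\epsilon'<1$, one batch turns an $\epsilon$-valid state into an $\epsilon'$-valid state with regret at most $\Gamma(\epsilon/\epsilon')^p/\epsilon'$, and that its size depends only on $\epsilon$ and $\epsilon'$. Let $\theta=p/(p+1)$ and $\eta>0$. Then after $r$ rounds the agents can hold an $\epsilon_r$-valid state, where
$$\epsilon_r=\min\{1,\ \eta K^{\theta^{r-1}}\}.$$
The regret of each round is at most $2^{p+1}\Gamma/\eta+K$.

*Proof.* Rounds with $\epsilon_r=1$ are skipped.

In round 1, each agent works alone. It passes through the levels $2^j\epsilon_1$ that are below $1$, in decreasing order. This takes a fixed number of steps and costs at most $2^{p+1}\Gamma/(\eta K)$ per agent. All agents then adopt the state of agent 1.

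In round $r+1$, the agents divide among themselves the batch that leads from $\epsilon_r$ to $\epsilon_{r+1}$. They pad it with fewer than $K$ arbitrary pulls. Since
$$(\epsilon_r/\epsilon_{r+1})^p\le K^{\theta^{r-1}(1-\theta)p}=K^{\theta^r},$$
the batch costs at most $\Gamma/\eta$. ∎

*Proof of Theorem 6.* Apply Lemma 10 with $p=2d+1$, $\Gamma=A_0\ell^4$ and $\eta=(nK^{\gamma^{R-2}})^{-1/2}$ for $R-1$ rounds. All levels are at least $n^{-1/2}$. In round $R$, every agent pulls the first term of the list. By (V3), this costs at most $6n\epsilon_{R-1}\le6/\eta$. If the horizon ends earlier, the algorithm simply stops.

At most $2n$ pairs of levels are used, and they are fixed in advance. So $\mathcal E_1$ and all the events $\mathcal E_2$ hold with probability at least $1-2/n$. If a failure makes a step undefined, the agents pull arbitrary arms. Failures add at most $2$ to the expected regret.

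In the batched model, define the levels with $Y=n^{1/(2-\gamma^{R-1})}$ in place of $K$, and take $\eta=1/Y$. Then $\epsilon_1=1$, so round 1 is skipped. No padding is needed. The first $R-1$ batches cost at most $\Gamma Y$ each and reach level $\epsilon_R=Y/n$. The last batch costs at most $6Y$. ∎

### 4.3 Exact Tradeoffs

In two settings the factor of two in the number of rounds can be removed. The proofs are in Appendices C and D.

**Theorem 11.** Suppose that $d=1$ (and put $m=2$), or that $\mathcal X$ is a polytope with at most $m$ facets and $f$ is a maximum of at most $m$ affine functions, with $m$ known. Then $R$ batches suffice for expected regret $\tilde O\big(m^dn^{1/(2-\beta^{R-1})}\big)$. In the CL model, $R+1$ rounds suffice for expected regret $\tilde O\big(m^d\sqrt{KT}\,K^{\beta^{R-1}/2}\big)$.

The hard inputs of Section 3 have $m=2d(R+1)$. So for every fixed $m\ge2d(R+1)$, and for all convex losses when $d=1$, the batched exponent is exactly $1/(2-\beta^{R-1})$.

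**Theorem 12.** Suppose that the agents ignore regret and output one arm after the communication that ends round $R$. On the cube, the minimax expected gap of this arm is
$$\tilde\Theta\left(\frac{K^{\alpha^R/2}}{\sqrt{KT}}\right),\qquad\text{where }\alpha=\frac d{d+2}.$$
The upper bound holds for every convex body.

## 5 Concluding Remarks

We have determined the round-regret tradeoff of collaborative convex bandits in fixed dimension, up to a factor of two in rounds and logarithmic factors in regret.

Three questions remain. The first is whether the factor of two can be removed for all convex losses when $d\ge2$. The second is the round complexity when $K$ is only polynomial in $d$: our lower bound is informative only for $K\ge2^{\Omega(d)}$, and the polynomial regime is related to parallel convex optimization (Nemirovski 1994). The third is whether the same number of rounds is achievable with polynomial running time, which we do not claim for our algorithms.

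## Appendix

### A Geometric Tools

Let $\mathbb B$ be the Euclidean unit ball. We use two classical facts about a convex body $L\subset\mathbb R^d$:

- Some affine image of $L$ lies between $\mathbb B$ and $d\mathbb B$ (John 1948).
- $\mathrm{vol}(L-L)\le4^d\,\mathrm{vol}(L)$ (Rogers and Shephard 1957).

**Lemma 13.** Let $0<\epsilon'\le\epsilon$. There are $2d$ subsets of $L(\epsilon')$, each of volume at least $(24\kappa(\kappa+1)\epsilon/\epsilon')^{-d}\,\mathrm{vol}\,\bar L(\epsilon)$, such that every compact convex $H$ meeting all of them satisfies $L(\epsilon')\subseteq H+\kappa(H-H)$.

*Proof.* The statement is affinely invariant, so assume $\mathbb B\subseteq L(\epsilon')\subseteq d\mathbb B$. Take the balls of radius $1/(4\sqrt d)$ around the points $\pm e_i/2$. Each has volume at least $\kappa^{-d}\,\mathrm{vol}\,L(\epsilon')$.

If $H$ meets all of them, its support function is at least $1/(2\sqrt d)-1/(4\sqrt d)$ in every unit direction. So $H\supseteq\mathbb B/(4\sqrt d)$, and $L(\epsilon')\subseteq\kappa H\subseteq H+\kappa(H-H)$.

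By convexity, $(1-t)x^\star+tL(a)\subseteq L(ta)$ for $t\in(0,1]$. Hence
$$\mathrm{vol}\,\bar L(\epsilon)\le(4(\kappa+1))^d\,\mathrm{vol}\,L(6\epsilon)\le(24(\kappa+1)\epsilon/\epsilon')^d\,\mathrm{vol}\,L(\epsilon').\qquad∎$$

### B Proof of Theorem 7

We stop ranked elimination before its factor $(2d)^{O(d)}$ affects the regret, and finish with a slower procedure.

**Lemma 14.** Suppose we know a convex body $\Omega\subseteq\mathcal X$ and numbers $\delta\in(0,1]$ and $W\ge2$ such that $\min_\Omega\Delta\le\delta$ and $\max_\Omega\Delta\le W\delta$. For some $M=\mathrm{poly}(d,\ln W)$, there is an $M$-batch procedure with the following guarantee. On $\mathcal E_1$, except with probability $Me^{-\ell}$, it has regret at most $M\ell^2/\delta$ and returns an arm of gap $O(d\delta)$.

*Proof.* Let $D=d+1$ and $f_\Omega=\min_\Omega f$, and consider the truncated epigraph
$$E_h=\{(x,u):x\in\Omega,\ f(x)\le u\le h\}\subset\mathbb R^D.$$
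Call a simplex contained in $E_h$ *$c$-fitting* if its barycentric coordinates $\lambda_0,\dots,\lambda_D$ satisfy $|\lambda_i|\le c$ on $E_h$. Its *depth* $w$ is the largest value of $h-u$ at a vertex. Writing the lowest point of $E_h$ in barycentric coordinates gives
$$w\le h-f_\Omega\le c(D+1)w.\tag{4}$$

**Initialization.** Put $U=W\delta$. Estimate any point of $\Omega$ to accuracy $U$, with result $g$, and set $h=g+3U$. Then
$$\Omega\times[g+2U,h]\subseteq E_h\subseteq\Omega\times[g-2U,h].$$
Take a simplex of maximum volume in the inner cylinder. There $|\lambda_i|\le1$, since replacing vertex $i$ by $z$ multiplies the volume by $|\lambda_i(z)|$. Extrapolating along vertical lines shows that the simplex is $9$-fitting.

The procedure runs in epochs. Each begins with a $9$-fitting simplex of depth $w\ge\delta/(9(D+1))$; for the first epoch this follows from (4). During an epoch we use coordinates in which this simplex is regular, with center $0$ and inradius $1$. Then $\mathbb B\subseteq E_h\subseteq\varrho\mathbb B$, where $\varrho=9D(D+1)$. The gauge $G(z)=\inf\{t>0:z\in tE_h\}$ is convex and $1$-Lipschitz.

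**Membership tests.** Let $\xi$ be a sufficiently small inverse polynomial in $D$, and let $a_0=\xi w/(2\varrho)$. To test a point $(x,u)$:

- Reject it if $x\notin\Omega$ or $u>h$.
- Otherwise estimate $x$ to accuracies $a=U,U/2,\dots$, ending with the first $a\le a_0$. Reject as soon as an estimate exceeds $h+a$.
- At the end, accept if and only if the last estimate is at most $u$.

The set $E_h$ contains a vertical segment of height $w$ and has diameter at most $2\varrho$. Since it contains $\mathbb B$, the convex function $\psi(x,u)=f(x)-u$ is at most $-w/(2\varrho)$ at the center. So $G\le1-\xi$ implies $\psi\le-a_0$, and the point is accepted. Conversely, acceptance implies $\psi\le a_0$, and hence $G\le1+\xi$.

A test takes $O(\ln(dW))$ batches. An estimate to accuracy $a$ is made only if $a=U$ or $f(x)\le h+4a$. In both cases $\Delta(x)=O(dw+a)$, by (4) and $\delta=O(dw)$. Since $a\ge a_0/2$, a test has regret at most $\mathrm{poly}(d,\ln W)\,\ell/\delta$.

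For $\|z\|_2\le2\varrho$, we test $z/t$ in parallel for all positive multiples $t\le3\varrho$ of $\xi$. This determines $G(z)$ to within $O(\varrho\xi)$.

**Linear optimization.** Given a unit vector $v$, we find a point of $E_h$ that maximizes $\langle v,\cdot\rangle$ to within $1/2$. Let
$$\Phi(z)=-\langle v,z\rangle+\varrho\max\{G(z)-1,0\}.$$
This function is convex and $2\varrho$-Lipschitz, and equals $-\langle v,\cdot\rangle$ on $E_h$. The point $z'=z/\max\{1,G(z)\}$ lies in $E_h$ and satisfies $-\langle v,z'\rangle\le\Phi(z)$. It therefore suffices to minimize $\Phi$ over $\varrho\mathbb B$ to within $1/4$, and then to rescale using an upper estimate of $G(z)$.

Average $\Phi$ over shifts in $[-s,s]^D$, where $s=1/(40\varrho\sqrt D)$. This changes it by at most $1/20$. Each partial derivative of the averaged function is the mean of a random difference quotient of $\Phi$ with step $2s$, which is bounded by $2\varrho$. For small enough $\xi$, Hoeffding's inequality shows that $\mathrm{poly}(D)\,\ell$ parallel evaluations give the gradient to within $1/(40\varrho)$, except with probability $e^{-\ell}$. With such gradients, projected gradient descent with averaged iterates minimizes the averaged function to within $1/10$ in $O(\varrho^4)$ iterations.

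**One epoch.** For each barycentric coordinate $\lambda_i$ of the current simplex, optimize in the directions $\pm\nabla\lambda_i$. Since $\mathbb B\subseteq E_h$, we have $\max_{E_h}|\lambda_i|\ge\|\nabla\lambda_i\|_2$. So we obtain $z\in E_h$ with $|\lambda_i(z)|\ge\frac12\max_{E_h}|\lambda_i|$.

If some such point has $|\lambda_i(z)|\ge2$, replace vertex $i$ by $z$ and repeat. Each replacement at least doubles the volume, so there are at most $D\log_2\varrho$ of them. The final simplex is $4$-fitting. Let $w'$ be its depth.

If $w'\le\delta$, return the arm of any vertex. By (4), its gap is $O(d\delta)$. Otherwise, shrink the simplex by a factor $1/2$ toward its lowest vertex, and lower $h$ by $w'/2$. The new simplex lies in the new $E_h$, is $9$-fitting, and has depth greater than $\delta/2$.

Initially $h-f_\Omega\le5W\delta$. By (4), each further epoch multiplies this quantity by at most $1-1/(8(D+1))$. So there are $O(D\ln W)$ epochs, and the bounds on batches, regret and failure probability follow. If a failure occurs, we cut the procedure off after $M$ batches. ∎

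*Proof of Theorem 7.* Put $\delta=\ell/\sqrt n$. If $\delta>1$, the claim is trivial.

Apply Lemma 10 to Algorithm 1 with $\eta=4^{d+1}A_0/\sqrt n$, for $r=1+\lceil(2d+2)\ln\ln K\rceil$ rounds. Each round costs at most $\ell^4\sqrt n+K$. The resulting list is $\epsilon_r$-valid, with $n^{-1/2}\le\epsilon_r\le3\eta$.

Let $\Omega$ be the convex hull of the first $N=N(\epsilon_r,n^{-1/2})$ terms of the list. On $\mathcal E_2(\epsilon_r,n^{-1/2})$, these terms meet all targets of $L(n^{-1/2})$. So $\Omega$ has nonempty interior and $\min_\Omega\Delta\le\delta$. By (V3) and convexity,
$$\max_\Omega\Delta\le6N\epsilon_r\le W\delta,\qquad\text{where }W=(2d)^{O(d^2)}.$$

The number $W$ depends only on $d$. Lemma 14 therefore finds an arm of gap $O(d\ell/\sqrt n)$ in $\mathrm{poly}(d)$ further rounds, with regret $\mathrm{poly}(d)(\ell\sqrt n+K)$ including padding. The agents pull this arm until the end. As $K\le\sqrt n$ and failures contribute at most $\mathrm{poly}(d)$, the bound follows.

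In the batched model, define the levels and $r$ with $n$ in place of $K$, so that round 1 is skipped. ∎

### C Proof of Theorem 11

After $i$ steps, an $\epsilon$-valid state is a polytope $P\subseteq\mathcal X$ with $F\le m(i+1)$ facets such that $\min_P\Delta\le i/n$ and $f$ varies by at most $\epsilon$ on $P$. We describe a step from $\epsilon$ to $\epsilon'$, assuming $\mathcal E_1$. Put $\zeta=\epsilon'/(16\epsilon)$.

Let $c$ be the centroid of $P$, and let $P^-=(1-1/n)P+c/n$. By convexity, $\min_{P^-}f\le\min_Pf+1/n$. Let $s_j(x)\ge0$ be the slack of $x$ in the $j$-th facet inequality of $P$. On $P^-$ we have $s_j(c)/n\le s_j\le(d+1)s_j(c)$, where the upper bound is the standard centroid inequality.

Cut $P^-$ by the hyperplanes on which some $s_j$ is an integer power of $1+\zeta$. This gives $O(F\ell/\zeta)^d$ cells. If $x$ and $y$ lie in one cell, then $s_j(y)\ge(1-\zeta)s_j(x)$ for all $j$. So $x+(y-x)/\zeta\in P$, and convexity gives $f(y)-f(x)\le\zeta\epsilon$.

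Estimate one point of each cell to accuracy $\zeta\epsilon$. This determines $f$ on $P^-$ to within $2\zeta\epsilon$. Choose any function $\tilde f$ in the input class that is consistent with these bounds. Then $|\tilde f-f|\le4\zeta\epsilon$ on $P^-$. Set
$$P'=\{x\in P^-:\tilde f(x)\le\textstyle\min_{P^-}\tilde f+8\zeta\epsilon\}.$$
This set contains the minimizer of $f$ on $P^-$, and $f$ varies on it by at most $16\zeta\epsilon=\epsilon'$. It has at most $F+m$ facets; when $d=1$, it is an interval.

Pad the batch to its worst-case size with pulls in $P$. Every pull has gap at most $\epsilon+i/n$. There are $O(R+\ln n)$ steps, so the terms $i/n$ contribute $O(R+\ln n)$ over the whole run. The remaining regret of a step is $\tilde O(m^d)(\epsilon/\epsilon')^{d+1}/\epsilon'$.

Now repeat the proof of Theorem 6 with $p=d+1$, for which $\theta=\beta$. In the last round, pull any point of $P$. ∎

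### D Proof of Theorem 12

**Lower bound.** Append a one-step round in which all agents pull the output. This gives an algorithm with $R+1$ rounds and horizon $T+1$. Define $\Lambda$ and $A$ as in Section 3, with $R+1$ in place of $R$, and put
$$y_r=K^{\alpha^{r-1}},\qquad t_r=T+1,\qquad v_r=\sqrt{\frac{y_r}{AK(T+1)}}.$$
If $y_{R+1}<128^{d+2}$, the two-point bound $\Omega(n^{-1/2})$ suffices. Otherwise, since $(v_r/v_{r+1})^{d+2}=y_r$, this is a schedule. The event $\tau_r\ge t_r$ can only hold for $r=R+1$. By Lemma 5, the output has expected gap at least $v_{R+1}/(1024(R+1))$.

**Upper bound.** Let $A'=(2d)^{Cd}R\ell^2$ for a large constant $C$. First assume $T\ge A'K$, and put $\epsilon_r=\sqrt{A'K^{\alpha^r}/n}$ for $0\le r\le R$.

When $\epsilon\le2\epsilon'$, Algorithm 1 makes at most $(2d)^{O(d)}\ell^2/\epsilon'^2$ pulls. Since $\epsilon_0^2=A'/T$, each agent can obtain an $\epsilon_0$-valid list on its own within the first $T/2$ steps of round 1.

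In round $r$, or in the rest of round 1 when $r=1$, each agent takes the first $N(\epsilon_{r-1},\epsilon_r)$ terms of its list and pulls each $\lceil\ell/(K\epsilon_r^2)\rceil$ times. We have $K\epsilon_r^2\le1$ and $(\epsilon_{r-1}/\epsilon_r)^d=K^{\alpha^r}$, so this takes at most $T/(2R)$ steps.

The terms pulled by all agents now have pooled estimates of accuracy $\epsilon_r$. By (V1) and (V2), they include every term of the first window that lies in $L(\epsilon_r)$. Treat them as block 1, and form $H$ as in Algorithm 1. The new common list consists of the terms of $X$ in $H+\kappa(H-H)$.

The proof of Lemma 9 gives (V1), (V2) and $H\subseteq L(6\epsilon_r)$. After round $R$, output any point of $H$. Its gap is at most $6\epsilon_R$, except with probability $O(1/n)$.

If $A'\le T<A'K$, use only $\lfloor T/A'\rfloor\ge K/(2A')$ agents. This loses a factor of at most $\sqrt{2A'}$. If $T<A'$, the bound is trivial. ∎
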